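# Large-Dimensional Dynamic Factor Models: Identification of Monthly Impulse-Response Functions from Quarterly Data with Singular $I(1)$ Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large Dynamic Factor Model that moves $m$ times between consecutive observations, where: (i) the static factors are current and lagged values of $q$ dynamic factors, each entering with at least $\underline s$ lags, all of them pervasive; (ii) some factor that enters with a lag is $I(1)$; and (iii) the shocks are fundamental for the dynamic factors, whose differences have geometrically decaying but otherwise unrestricted dynamics. No series is observed at the high frequency. For known $m$, and under a generic rank condition, second moments identify the high-frequency Impulse-Response Functions (IRF), among models with at most $q$ shocks, if and only if $m\le 2\underline s+1$. Thus one lag is enough to obtain monthly IRFs from quarterly data, which is false without the unit root. The shocks themselves can be recovered if and only if $m\le \underline s+1$. Under standard moment and $I(1)$ conditions, we give an estimator that converges uniformly over horizons at rate $\min(\sqrt T,n)$, up to logarithms, however many idiosyncratic components are $I(1)$. Finally, among models whose IRFs are finite sums of exponentials that stay distinct after sampling, almost every singular $I(1)$ model is identified, even if $m$ is unknown or time is continuous.

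## 1 Introduction

Large-dimensional Dynamic Factor Models (DFM) have become a standard way of measuring how macroeconomic shocks propagate (Forni et al., 2009; Stock and Watson, 2016). Each of $n$ variables has an idiosyncratic and a common component, and the common components load a few dynamic factors with lags:

$$
\chi_{i\ell}=\sum_{j=1}^q\sum_{a=0}^{s_j}\lambda_{ija}f_{j,\ell-a}=\lambda_i'F_\ell,\qquad \Delta f_\ell=B(L)u_\ell. \tag{1}
$$

The vector $F_\ell$ of static factors has dimension $r=\sum_j(s_j+1)$ and is driven by $q$ shocks, so it is singular as soon as one lag is present. Barigozzi, Lippi and Luciani (2020, 2021) observe that singular $I(1)$ factors must be cointegrated. On this basis they estimate the IRFs from a Vector Error Correction Model (VECM).

Their analysis, like most of the literature, supposes that the economy moves once per observation. If shocks arrive monthly and the data are quarterly, the estimated shocks mix different structural shocks and different dates (Christiano and Eichenbaum, 1987; Marcet, 1991; Faust and Leeper, 1997). Timing restrictions are especially exposed. For example, Barigozzi et al. (2021) take the oil price to be predetermined within the quarter, while the evidence of Kilian and Vega (2011) concerns days and months. Aggregation also raises the dynamic rank, so the quarterly factors need not be singular at all.

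This paper asks whether the monthly IRFs can be obtained from quarterly data alone. For a non-singular vector with unrestricted dynamics they cannot. The reason why a DFM is different can be seen in the case $F_\ell=(f_\ell,f_{\ell-1})'$.

A large quarterly panel reveals $(f_{3t},f_{3t-1})'$ up to an unknown $2\times2$ matrix. If this matrix were known, we would have the autocovariances at lags $3k-1$, $3k$ and $3k+1$, that is, all of them. Cointegration, which survives aggregation, supplies the missing information. The cointegration relation is $f_{3t}-f_{3t-1}$, the growth of the factor in the last month of the quarter. Its scale is fixed because, at low frequencies, one coordinate must trail the other by a third of a quarter. The remaining freedom, apart from the scale of $f$, disappears because the two coordinates must have equal autocovariances.

We obtain three results.

**A.** Let $m$ be the number of model periods per observation and $\underline s=\min_j s_j$. Suppose that some lagged factor is $I(1)$ and that a generic rank condition holds. Among models with at most $q$ shocks, the lags and the dynamic loadings are identified for every known $m$. With no parametric restriction on $B(L)$, the IRFs are identified if and only if $m\le2\underline s+1$, and the shocks can be recovered if and only if $m\le\underline s+1$ (Proposition 1).

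**B.** If the IRFs are finite sums of exponentials that stay distinct after sampling, the bound on $m$ disappears. For almost every singular $I(1)$ model of this kind, the data identify the time step and the high-frequency dynamics, again among models with at most $q$ shocks (Proposition 2).

**C.** In the identified case of A, and under standard moment and $I(1)$ conditions, the IRFs can be estimated with error $T^{-1/2}+n^{-1}$, up to logarithms, simultaneously at all horizons. We need no condition on the relative size of $n$ and $T$, on the number of $I(1)$ idiosyncratic components, or on the number of linear trends (Proposition 3).

The aliasing problem was posed for parametric systems by Phillips (1973) and Hansen and Sargent (1983). Phillips (1991) shows that cointegration vectors escape it. Existing solutions for the short-run dynamics use a finite-order model together with one of the following:

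- restrictions on its coefficients (Phillips, 1973; Blevins, 2017);
- some series observed at the high frequency (Anderson et al., 2016);
- non-Gaussian independent shocks (Gong et al., 2015; Tank et al., 2019).

Result A uses none of these and does not bound the order of the factor dynamics.

The closest work to B is Georgiou and Lindquist (2019). They show that sampling hides the rank deficiency of a state space model, and propose looking for it on a finer time scale. Our contribution there is generic uniqueness over all aliases and all time steps.

Two ideas in A come from signal processing. Counting the lag differences that a sampling pattern covers is the principle of compressive covariance sensing (Romero et al., 2016), where the pattern is known. Comparing two shifted subvectors is the device of Roy and Kailath (1989), where the subvectors are known. Here both are hidden by an unknown $r\times r$ matrix, and the main task is to determine it. For $m=1$, identification of (1) is studied by Bai and Wang (2015) and Koistinen and Funovits (2022).

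Section 2 presents the model, Section 3 treats identification, Section 4 treats estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 The temporally aggregated Dynamic Factor model

### 2.1 Months and quarters

We call the model periods $\ell$ *months* and the observation periods $t$ *quarters*, whatever the value of $m$. The lag operator $L$ is monthly. Let $\sigma(z)=1+z+\dots+z^{m-1}$. We observe

$$
y_{it}=a_i+b_it+\omega(L)\chi_{i,mt}+\xi_{it}, \tag{2}
$$

where $\omega=1$ for end-of-period data (stocks) and $\omega=\sigma/m$ for averages (flows). Both $m$ and $\omega$ are known, except in Section 3.3.

Order the lags as $s_1\ge\dots\ge s_q=\underline s\ge0$ and write $s=(s_1,\dots,s_q)$. Let $N(z)$ be the $r\times q$ block-diagonal matrix with blocks $(1,z,\dots,z^{s_j})'$, so that $F_\ell=N(L)f_\ell$. The monthly IRFs of variable $i$ are the row vectors $\phi_{ik}$ defined by

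$$
\sum_{k\ge0}\phi_{ik}z^k=\frac{\lambda_i'N(z)B(z)}{1-z}.
$$

Put $\alpha=\sigma\omega$, $g_\ell=\alpha(L)B(L)u_\ell$ and $G_t=N(L)g_{mt}$. The quarterly differences satisfy

$$
\Delta y_{it}=b_i+\lambda_i'G_t+\Delta\xi_{it}.
$$

For a matrix function $A$ write $A^*(z)=A(1/z)'$. The autocovariances $\gamma(v)=\mathsf E[g_\ell g_{\ell-v}']$ have generating function $\Psi=\alpha\alpha^*BB^*$. Index the coordinates of $G_t$ by pairs (factor, lag). Then $\Gamma_k=\mathsf E[G_tG_{t-k}']$ satisfies

$$
[\Gamma_k]_{(j,a),(l,b)}=\gamma_{jl}(mk+b-a), \tag{3}
$$

$$
\Sigma(w):=\sum_k\Gamma_kw^k=\frac1m\sum_{z^m=w}N(z)\Psi(z)N^*(z). \tag{4}
$$

### 2.2 Assumptions on factors, loadings and idiosyncratic terms

**Assumption 1 (Shocks and dynamic factors).** (a) $u_\ell$ is a $q$-dimensional orthonormal white noise. (b) $B(z)$ is a real $q\times q$ power series with radius of convergence greater than one. (c) $\det B(z)\ne0$ for $|z|<1$.

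Condition (c) is fundamentalness at the monthly frequency. It allows $B(1)$ to be singular, so some shocks may be transitory. The matrix $B$ need not be rational. Since $\Psi$ is positive definite at all but finitely many points of the unit circle, $\Gamma_0$ is positive definite.

**Assumption 2 (Loadings).** The vectors $\lambda_i$ are bounded, and with $\Lambda=(\lambda_1\cdots\lambda_n)'$ the matrix $n^{-1}\Lambda'\Lambda$ has a positive definite limit.

This is the usual requirement that all static factors be pervasive. Here it also has identifying content, since it says that every lag from $0$ to $s_j$ is seen in the cross-section.

**Assumption 3 (Idiosyncratic components).** The processes $\Delta\xi_{it}$ have mean zero, are jointly stationary, and are uncorrelated with $u_\ell$ at all leads and lags. Their covariance matrix has absolute row sums bounded uniformly in $n$.

Every $\xi_{it}$ may be $I(1)$ and every $b_i$ may be non-zero.

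**Remark 1.** A panel that mixes stocks and flows fits (2) with $\omega=1$, once $\sigma/m$ is absorbed in the loadings of the flows. Suppose that each group is a positive fraction of the panel and satisfies Assumption 2, and that $\underline s\ge m-2$. By Euclidean division, the polynomials $p_1+\sigma p_2$ with $\deg p_1,\deg p_2\le s_j$ are all the polynomials of degree at most $s_j+m-1$. Hence Assumption 2 holds for the mixed panel with lags $s_j+m-1$.

A *model* is a specification of $q$, $s$, $B$, the loadings and the idiosyncratic components that satisfies Assumptions 1–3. Two models are *equivalent* if they give the same autocovariances for $(\Delta y_{it})_{i\in\mathbb N}$. The IRFs are *identified* if every equivalent model with at most $q$ shocks has IRFs $\phi_{ik}R$, for one orthogonal $q\times q$ matrix $R$. This rotation would be present with monthly data too, and is removed by economic restrictions.

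## 3 Identification

### 3.1 What singularity leaves in the quarterly data

Let $P$ and $Q$ be the $(r-q)\times r$ matrices that select, respectively, the coordinates $(j,a)$ and $(j,a+1)$ for $0\le a<s_j$. Then

$$
(Q-zP)N(z)=0,\qquad\text{that is,}\qquad QF_\ell=PF_{\ell-1}. \tag{5}
$$

The rows of $P-Q$ are the $r-q$ cointegration vectors due to singularity. Relation (5) links consecutive months, so it cannot be observed directly. It has two observable consequences.

First, by (3), each $(j,l)$ block of $\Gamma_k$ is a Toeplitz matrix. That is, $\Gamma_k$ belongs to

$$
\mathcal T=\{X\in\mathbb R^{r\times r}:PXP'=QXQ'\},\qquad \dim\mathcal T=\sum_{j,l}(s_j+s_l+1)=r^2-(r-q)^2. \tag{6}
$$

Second, $\Psi$ vanishes to second order at each $m$-th root of unity other than $1$. By (4), as $z\to1$,

$$
\Sigma(z^m)=m^{-1}N(z)\Psi(z)N^*(z)+O(|1-z|^2). \tag{7}
$$

Hence $(Q-zP)\Sigma(z^m)=O(|1-z|^2)$. With $\Sigma_0=\sum_k\Gamma_k$ and $\Sigma_1=\sum_kk\Gamma_k$, this reads

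$$
(Q-P)\Sigma_0=0,\qquad m(Q-P)\Sigma_1=P\Sigma_0. \tag{8}
$$

The first equation is cointegration. The second says that, along the common trends, $QF$ trails $PF$ by $1/m$ of a quarter.

**Assumption 4 (Common trend and rank condition).**

(a) Some factor with $s_j\ge1$ is $I(1)$, that is, $PN(1)B(1)\ne0$.

(b) At least one of the following holds.

- (b1) The matrices $\Gamma_k$, $k\in\mathbb Z$, span $\mathcal T$.
- (b2) All $s_j=1$, $B(1)$ is invertible, and $\Upsilon_0^{-1}(\Upsilon_1+\Upsilon_1')$ has distinct eigenvalues, where $\Upsilon_k$ is the autocovariance of $\omega(L)\Delta f_\ell$ at lag $mk$.

With one $I(1)$ factor and one lag, (b2) always holds. Condition (b1) asks for sufficiently rich serial correlation, and can fail for autoregressions of low order. It is generic in the following senses.

**Lemma 1.** *Fix $m$, $\omega$ and $s$. Condition (b1) holds:*

1. *on an open and dense subset of the matrices $B$ satisfying Assumption 1, in the $\ell^1$ norm of the coefficients;*
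2. *for Lebesgue-almost every VECM for $f_\ell$ with a given cointegration rank $d<q$ and $p\ge r+qs_1+1$ lagged differences;*
3. *when $q=1$, for every rational $B$ with $B(1)\ne0$ and at least $s_1$ distinct poles, provided that no two poles have the same $m$-th power.*

The panel reveals $\Gamma_k$ only up to a change of basis. We must therefore find all the bases in which (6) and (8) hold. Let $\tilde s$ be any lag vector with the same $r$, and let $\tilde P,\tilde Q$ be its selection matrices. For an $r\times r$ matrix $V$, let $\mathcal E(\tilde s,V)$ be the square-summable list of the entries of

$$
\begin{gathered}
\tilde PV\Gamma_kV'\tilde P'-\tilde QV\Gamma_kV'\tilde Q',\quad k\ge0,\\
(\tilde Q-\tilde P)V\Sigma_0,\qquad m(\tilde Q-\tilde P)V\Sigma_1-\tilde PV\Sigma_0 .
\end{gathered} \tag{9}
$$

Let $\mathcal A$ be the linear space of matrices $V$ with $(Q-zP)VN(z)\equiv0$. Equivalently, $VN(z)=N(z)U(z)$ for a polynomial matrix $U$. Thus $\mathcal A$ is an algebra containing the identity, and it contains the inverses of its invertible elements. For these elements $U$ is unimodular, so they merely rename the dynamic factors as $U(L)f_\ell$. If all the lags are equal, $U$ is constant. By (4) and (7), $\mathcal E(s,V)=0$ for $V\in\mathcal A$.

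**Lemma 2.** *Let Assumptions 1 and 4 hold.*

1. *If $\tilde s$ has at most $q$ entries, $V$ is invertible and $\mathcal E(\tilde s,V)=0$, then $\tilde s=s$ and $V\in\mathcal A$.*
2. *On every compact set of invertible matrices, $\operatorname{dist}(V,\mathcal A)\le C\Vert\mathcal E(s,V)\Vert$ for some constant $C$.*

### 3.2 IRFs when the factor dynamics are unrestricted

**Proposition 1 (Identification of monthly Impulse-Response Functions).** *Let Assumptions 1–4 hold.*

1. *For every $m$, each equivalent model has at least $q$ shocks. If it has exactly $q$, it has the same lags, and its dynamic loadings are $\lambda_i'N(z)U(z)^{-1}$ for a unimodular $U$ that does not depend on $i$.*
2. *If $m\le2\underline s+1$, the IRFs are identified.*
3. *If $m>2\underline s+1$, they are not. There is a continuum of equivalent models, with the same $q$, lags and loadings, whose impact responses are not rotations of one another.*
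4. *The spectral density of $G_t$ has rank $\sum_j\min(m,s_j+1)$ at all but finitely many frequencies. If $m\le\underline s+1$, every $u_\ell$ with $\ell\le mt$ lies in the closed linear span of the centered $\Delta y_{it'}$, $i\in\mathbb N$, $t'\le t$. If $m>\underline s+1$, some shock lies outside this span even when all future quarters are included.*

*Parts 3 and 4 do not require Assumption 4.*

For months and quarters, one lag identifies the IRFs and two lags recover the shocks. The following remarks explain the role of Assumption 4 and a consequence of part 4.

**Remark 2 (The unit root is needed).** Let $q=s_1=1$, $m=3$ and $\omega=1$. Suppose that $f_\ell$ is stationary, with a positive analytic spectral density and autocovariances $c_v$. The quarterly autocovariances of $F_{3t}$ are

$$
\begin{pmatrix}c_{3k}&c_{3k+1}\\c_{3k-1}&c_{3k}\end{pmatrix}.
$$

If $F$ is multiplied by $V=\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix}$, the two diagonal entries remain equal. The new matrices therefore define a sequence $\tilde c_v$, whose spectral density is positive and analytic for small $\epsilon$. This gives an equivalent model with loadings $\lambda_i'V^{-1}$ and different IRFs. When $f_\ell$ is $I(1)$, the second equation in (8) forces $\epsilon=0$.

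**Remark 3 (Some rank condition is needed).** Let $f_\ell$ be a scalar random walk, with $s_1=2$, $m=3$ and $\omega=1$. Exchange the last two shocks of every quarter. The result is again a random walk. It agrees with $f$ in months $3t$ and $3t-2$, and equals $f_{3t}-f_{3t-1}+f_{3t-2}$ in month $3t-1$. After the corresponding change of loadings, the panel is the same and the IRFs are different.

**Remark 4 (Counting shocks).** Criteria such as that of Hallin and Liška (2007) estimate the rank in part 4, which exceeds $q$ whenever $m>1$ and $r>q$. Barigozzi et al. (2021) find eight static factors, three shocks and one common trend in US quarterly data. A single monthly shock loaded with seven lags would produce the same three numbers. Under (b1) the two readings can be distinguished, because

$$
q=r-\sqrt{r^2-\dim\operatorname{span}\{\Gamma_k:k\in\mathbb Z\}},
$$

and this formula depends neither on the basis nor on $m$.

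### 3.3 IRFs when the factor dynamics have finite order

In this subsection $F$ need not be a stack of lags, and the time step is unknown. Measure time in quarters and let the step be $h\in\{1,\frac12,\frac13,\dots\}\cup\{0\}$. If $h>0$, uncorrelated shocks with covariance $hI_q$ arrive on the grid $h\mathbb Z$. If $h=0$, the grid is $\mathbb R$ and the shocks are Brownian increments.

Call the model *modal* if the response of $F$ after a time $x\ge0$ on the grid is a real matrix of the form

$$
\Phi(x)=\sum_{a=1}^{\nu}c_a\beta_a'e^{-\rho_ax},\qquad c_a\in\mathbb C^r,\quad\beta_a\in\mathbb C^q. \tag{10}
$$

Here $\rho_a=0$ for $a\le\tau$. For $a>\tau$, $\operatorname{Re}\rho_a>0$ and the numbers $e^{-\rho_a}$ are distinct. The last condition excludes stationary modes that merge under sampling.

As before, $\Gamma_k$ denotes the autocovariances of the quarterly differences of $F$, recorded either as a stock or as an average over the grid.

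**Proposition 2 (Identification with an unknown time step).** *Fix $h$, integers $\nu\ge r>q\ge\tau\ge1$, and which modes are real and which form conjugate pairs. For Lebesgue-almost every value of the parameters in (10), the following holds. Suppose that another modal model, with any step $\tilde h$, any number of modes and at most $q$ shocks, gives the same $\Gamma_k$ under the same recording scheme. Then $\tilde h=h$, and all increments of $F$ on the grid have the same covariances in the two models. In particular, their fundamental IRFs agree up to rotation.*

**Remark 5.** For stocks, the proof shows that every alias would need more than $q$ shocks. This restriction is empty if $r=q$, which is the setting of the classical aliasing problem. For flows, the proof uses a symmetry restriction instead, and does not need singularity.

## 4 Estimation

We return to model (1)–(2) and observe $y_{it}$ for $i\le n$ and $0\le t\le T$. We take $r$ as known, since it is the number of static factors of the stationary panel $\Delta y_{it}$ (Bai and Ng, 2002). The number of shocks, the lags and the number of common trends are estimated.

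Let $\Gamma_k^y$ and $\widehat\Gamma_k^y$ be the population and sample autocovariance matrices of the differenced panel.

**Assumption 5 (Estimation).**

(a) Each entry of $\widehat\Gamma^y_k-\Gamma^y_k$ has mean square at most $C/T$, uniformly in the entry and in $0\le k\le\sqrt T$.

(b) The eigenvalues of $\lim n^{-1}\Lambda'\Lambda$ lie in $(M^{-2},M^2)$ for a known $M$.

(c) With $\tau=\operatorname{rk}B(1)$, $\det B(z)$ has exactly $q-\tau$ zeros in $|z|\le1$, counted with multiplicity.

Condition (a) is the usual bound for linear processes with uniformly summable coefficients and i.i.d. innovations with bounded fourth moments. In (c) all the zeros are necessarily at $z=1$. This is the $I(1)$ condition under which $f_\ell$ has a VECM, possibly of infinite order.

Put $\zeta_{nT}=T^{-1/2}+n^{-1}$ and $\bar k=\lceil\log^2\zeta_{nT}\rceil$.

### 4.1 Loadings, lags and the number of shocks

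*Step 1.* Let $\widehat W$ contain the $r$ leading orthonormal eigenvectors of $\widehat\Gamma_0^y$, and let $\widehat\lambda_i'$ be row $i$ of $\sqrt n\,\widehat W$. Set $\widehat\Gamma_k=n^{-1}\widehat W'\widehat\Gamma_k^y\widehat W$ for $|k|\le\bar k$, and $\widehat\Gamma_k=0$ otherwise.

*Step 2.* Define $\widehat{\mathcal E}$ by (9), with $\widehat\Gamma_k$ in place of $\Gamma_k$. For each $\tilde s$, minimize $\Vert\widehat{\mathcal E}(\tilde s,J)\Vert$ over the matrices with $\Vert J\Vert,\Vert J^{-1}\Vert\le M$. Among the lag vectors whose minimum is at most $\zeta_{nT}^{1/2}$, let $\widehat s$ be one with the fewest entries, and let $\widehat J$ be its minimizer.

### 4.2 IRFs

Let $b$ be a Laurent polynomial whose non-zero roots lie on the unit circle. Write $a/\!/b=(a-a_b)/b$, where $a_b$ is the polynomial of least degree that interpolates $a$ at those roots, with multiplicity. This is division with the remainder discarded. Write also $\operatorname{sym}A=(A+A^*)/2$. The remaining steps use $\widehat s$ in place of $s$.

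*Step 3.* Using (3), read each $\widehat\gamma_{jl}(v)$ from one entry of the matrices $\widehat J\widehat\Gamma_k\widehat J'$. This is possible when $m\le2\underline s+1$. Let $\widehat\Psi$ be the generating function of $\widehat\gamma$, and put $\widehat S=\operatorname{sym}(\widehat\Psi/\!/\alpha\alpha^*)$.

*Step 4.* Let $\widehat O$ contain orthonormal eigenvectors of $\widehat S(1)$, in decreasing order of eigenvalues, and let $\widehat\tau$ count the eigenvalues above $\zeta_{nT}^{1/2}$. Put $D=\operatorname{diag}(I_{\widehat\tau},(1-z)I_{q-\widehat\tau})$. Apply $\operatorname{sym}$ to the matrix with entries $[\widehat O'\widehat S\widehat O]_{jl}/\!/D_{jj}D_{ll}^*$. Factor the result as $\widehat B_\circ\widehat B_\circ^*$, with $\widehat B_\circ$ analytic and invertible on the closed unit disc. The estimated IRFs are given by

$$
\sum_k\widehat\phi_{ik}z^k=\frac{\widehat\lambda_i'\widehat J^{-1}N(z)\widehat OD(z)\widehat B_\circ(z)}{1-z}.
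$$

If a step cannot be carried out, set them to zero.

**Proposition 3 (Consistency of monthly Impulse-Response Functions).** *Let Assumptions 1–5 hold and $n,T\to\infty$.*

1. *For every $m$, $\mathsf P(\widehat s=s)\to1$.*
2. *If $m\le2\underline s+1$, then $\mathsf P(\widehat\tau=\tau)\to1$, and there is a random orthogonal matrix $R$ such that, for each given $i$,*

$$
\sup_{k\ge0}\Vert\widehat\phi_{ik}-\phi_{ik}R\Vert=O_p\big(\zeta_{nT}|\log\zeta_{nT}|^{C}\big),
$$

*where $C$ depends only on $m$.*

**Remark 6.** Suppose that the monthly impact responses of $q$ chosen variables form a lower triangular matrix with positive diagonal. Rotating the estimates to this form removes $R$ and preserves the rate, because the Cholesky factorization is locally Lipschitz. A recursive scheme then needs to hold only within the month, although all the data are quarterly.

## 5 Conclusions

Singularity has been used in structural factor analysis to obtain fundamentalness and cointegration. We have shown that it can also undo temporal aggregation. Variables that react with different delays carry information on different months of the quarter, and a common trend tells us which months they are. With pervasive lags, a lagged $I(1)$ factor and a generic rank condition, the time resolution gained without a parametric model for the factors is exactly $2\underline s+1$.

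The results are theoretical, and we report no numerical evidence. Proposition 1 relies on an exact finite lag structure in the loadings. The constants in Proposition 3 deteriorate as Assumption 4 comes close to failing. Inference that is robust to such weak identification remains open.

## References

Anderson, B. D. O., M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl and M. Zamani (2016). Multivariate AR systems and mixed frequency data: g-identifiability and estimation. *Econometric Theory* 32.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Bai, J. and P. Wang (2015). Identification and Bayesian estimation of dynamic factor models. *Journal of Business & Economic Statistics* 33.

Barigozzi, M., M. Lippi and M. Luciani (2020). Cointegration and error correction mechanisms for singular stochastic vectors. *Econometrics* 8.

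Barigozzi, M., M. Lippi and M. Luciani (2021). Large-dimensional dynamic factor models: estimation of impulse-response functions with $I(1)$ cointegrated factors. *Journal of Econometrics* 221. arXiv:1602.02398.

Blevins, J. R. (2017). Identifying restrictions for finite parameter continuous time models with discrete time data. *Econometric Theory* 33.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Christiano, L. J. and M. Eichenbaum (1987). Temporal aggregation and structural inference in macroeconomics. *Carnegie-Rochester Conference Series on Public Policy* 26.

Faust, J. and E. M. Leeper (1997). When do long-run identifying restrictions give reliable results? *Journal of Business & Economic Statistics* 15.

Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009). Opening the black box: structural factor models with large cross sections. *Econometric Theory* 25.

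Georgiou, T. T. and A. Lindquist (2019). Dynamic relations in sampled processes. *IEEE Control Systems Letters* 3.

Gong, M., K. Zhang, B. Schölkopf, D. Tao and P. Geiger (2015). Discovering temporal causal relations from subsampled data. *Proceedings of ICML*.

Hallin, M. and R. Liška (2007). Determining the number of factors in the general dynamic factor model. *Journal of the American Statistical Association* 102.

Hansen, L. P. and T. J. Sargent (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51.

Kilian, L. and C. Vega (2011). Do energy prices respond to U.S. macroeconomic news? *Review of Economics and Statistics* 93.

Koistinen, J. and B. Funovits (2022). Estimation of impulse-response functions with dynamic factor models: a new parametrization. arXiv:2202.00310.

Marcet, A. (1991). Temporal aggregation of economic time series. In L. P. Hansen and T. J. Sargent, *Rational Expectations Econometrics*. Westview.

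Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *Journal of Econometrics* 1.

Phillips, P. C. B. (1991). Error correction and long-run equilibrium in continuous time. *Econometrica* 59.

Romero, D., D. D. Ariananda, Z. Tian and G. Leus (2016). Compressive covariance sensing. *IEEE Signal Processing Magazine* 33.

Roy, R. and T. Kailath (1989). ESPRIT: estimation of signal parameters via rotational invariance techniques. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 37.

Stock, J. H. and M. W. Watson (2016). Dynamic factor models, factor-augmented vector autoregressions, and structural vector autoregressions in macroeconomics. *Handbook of Macroeconomics* 2A.

Tank, A., E. B. Fox and A. Shojaie (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika* 106.

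## A Technical appendix

### Norms and auxiliary lemmas

Matrix norms are spectral. For a real Laurent series $A=\sum_vA_vz^v$, put

$$
\Vert A\Vert_{(j)}=\sum_v(1+|v|)^j\Vert A_v\Vert,\qquad |A|_\varrho=\sum_v\varrho^{|v|}\Vert A_v\Vert\quad(\varrho\ge1).
$$

Both norms are submultiplicative and invariant under $*$.

**Lemma A1.** *If $Z=Z^*$ and $|Z|_\varrho\le1/8$, there is a real power series $W$ with $WW^*=I+Z$ and $|W-I|_\varrho\le2|Z|_\varrho$.*

**Proof.** This is the classical factorization near the identity. Let $[\cdot]_+$ keep the positive powers and half the constant term. The map $X\mapsto[Z-XX^*]_+$ sends the ball of radius $2|Z|_\varrho$ into itself, with Lipschitz constant at most $1/2$. Its fixed point satisfies $X+X^*+XX^*=Z$. Take $W=I+X$. $\Box$

**Lemma A2.** *Let $B$ satisfy Assumption 1 and let $\Xi=\Xi^*\neq0$ be a real Laurent polynomial. There is a non-zero real polynomial $p$ such that, for all small $\epsilon$, some $B_\epsilon$ satisfying Assumption 1 has*

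$$
\alpha\alpha^*B_\epsilon B_\epsilon^*=\Psi+\epsilon\,p(z^m)p(z^{-m})\,\Xi .
$$

*Moreover, $\Vert B_\epsilon-B\Vert_{(0)}\to0$ as $\epsilon\to0$, and $\log|\det B_\epsilon(0)|$ is strictly concave in $\epsilon$.*

**Proof.** In the closed unit disc, $B^{-1}/\alpha$ has finitely many poles. Choose $p$ so that $A=p(z^m)B^{-1}/\alpha$ has none. Then $|A|_\varrho<\infty$ for some $\varrho>1$. Apply Lemma A1 to $Z=\epsilon A\Xi A^*$, and put $B_\epsilon=BW$. Since $W$ is invertible on the closed disc,

$$
2\log|\det W(0)|=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\big(I+\epsilon (A\Xi A^*)(e^{\mathrm i\theta})\big)\,d\theta .
$$

This is strictly concave, because $A\Xi A^*$ is Hermitian on the circle and not identically zero. $\Box$

### A.1 Proof of Lemma 1

*Part 1.* Openness holds because finitely many $\Gamma_k$ suffice to span, and each is continuous in $B$.

For density, take a basis $X_1,X_2,\dots$ of $\mathcal T$ and put $k_a=2ra$. The lags that enter (3) for different $k_a$ form disjoint sets of positive integers. Hence there is a Laurent polynomial $\Xi=\Xi^*$ whose coefficients, inserted in (3), give $X_a$ at $k=k_a$.

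By Lemma A2, $B_\epsilon$ has autocovariances $\Gamma_k+\epsilon\Gamma_k^1$. The generating function of the $\Gamma^1_k$ is $p(w)p(1/w)$ times the one obtained from $\Xi$. A linear functional annihilates one of these functions exactly when it annihilates the other, so the $\Gamma_k^1$ span $\mathcal T$. A suitable determinant formed from the $\Gamma_k+\epsilon\Gamma_k^1$ is therefore a non-zero polynomial in $\epsilon$. Thus (b1) holds for all small $\epsilon\ne0$.

For the other two parts, note that a linear functional on $\mathcal T$ sends $NXN^*$ to $\sum_{j,l}Z_{jl}(z)X_{jl}$. Here $Z_{jl}$ contains only the powers $-s_l,\dots,s_j$, and $Z=0$ only for the zero functional. By (4), the functional annihilates all the $\Gamma_k$ if and only if

$$
\sum_{z^m=w}\sum_{j,l}Z_{jl}(z)\Psi_{jl}(z)=0\quad\text{identically in }w. \tag{A1}
$$

*Part 3.* The poles of $B$ and their reciprocals are poles of $\Psi$, and have distinct $m$-th powers. So (A1) forces $Z$ to vanish at each of them. Taking $w=1$ gives $Z(1)=0$. These are at least $2s_1+1$ zeros, hence $Z=0$.

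*Part 2.* The cointegration relations and the lagged differences follow a stable VAR(1) whose coefficients are polynomial in those of the VECM. By the Lyapunov equation, each $\Gamma_k$ is rational in the parameters. It is therefore enough to give one example.

Let $d_j(L)f_{j\ell}=e_{j\ell}$, where the white noise $e_\ell$ has a positive definite covariance $\Omega$ with no zero entry. Take $d_j(z)=\prod_{a=1}^p(1-x_{ja}z)$, multiplied by $1-z$ for $j\le q-d$, with distinct $x_{ja}\in(0,1)$. The residue of (A1) at $w=x_{ja}^{-m}$ gives

$$
\sum_l\frac{\Omega_{jl}Z_{jl}(1/x_{ja})}{d_l(x_{ja})}=0,\qquad a=1,\dots,p. \tag{A2}
$$

Fix $j$. This is a linear system for row $j$ of $Z$, with coefficients rational in the $x$'s. Assign $s_j+s_l+1$ of the indices $a$ to each $l\ne j$, and $2s_j+2$ to $l=j$. This uses $r+qs_j+1\le p$ indices. Multiply each equation assigned to $l$ by $d_l(x_{ja})$.

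Now specialize the $x$'s, without regard to stability. For $l\ne j$, make distinct $x_{lb}$ equal to the reciprocals of the $x_{ja}$ assigned to $l$. Arrange those assigned to $j$ in reciprocal pairs. Leave all other choices generic. An equation assigned to $l$ then becomes $\Omega_{jl}Z_{jl}(1/x_{ja})=0$, and these equations force row $j$ of $Z$ to vanish.

So some maximal minor of (A2) is a non-zero rational function. For almost every choice of the $x$'s in $(0,1)$, (A2) therefore implies $Z=0$. $\Box$

### A.2 Proof of Lemma 2

We use repeatedly that $x'\mapsto x'N(z)$ is a bijection onto the polynomial rows whose $j$-th entry has degree at most $s_j$.

*Part 1.* Let $\tilde s$ have $\tilde q\le q$ entries. Put $\mathcal P=\tilde PVN$ and $\mathcal Q=\tilde QVN$. By (7), the last two blocks of $\mathcal E(\tilde s,V)=0$ give

$$
(\mathcal Q-z\mathcal P)\Psi N^*=O(|1-z|^2). \tag{A3}
$$

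We first show that $\tilde q=q$ and that, for an invertible matrix $R$,

$$
\tilde PV=RP,\qquad \tilde QV=RQ. \tag{A4}
$$

Suppose that (b1) holds. The first block of (9) vanishes for negative $k$ too, by transposition. It therefore vanishes with any element of the complexification of $\mathcal T$ in place of $\Gamma_k$. Taking $NXN^*$ gives $\mathcal PX\mathcal P^*=\mathcal QX\mathcal Q^*$ for all $X$, that is,

$$
\mathcal P_{aj}\mathcal P_{bl}^*=\mathcal Q_{aj}\mathcal Q_{bl}^*\quad\text{for all }a,j,b,l.
$$

Choosing $\mathcal Q_{bl}\not\equiv0$, we obtain $\mathcal Q=\mu\mathcal P$ for a real rational scalar $\mu$ with $\mu\mu^*=1$. It is not constant, since $\tilde Q\ne\pm\tilde P$.

Write $\mu=\mu_1/\mu_2$ in lowest terms and let $e=\max(\deg\mu_1,\deg\mu_2)\ge1$. Then $\mathcal P=\mu_2Y$ and $\mathcal Q=\mu_1Y$, where $Y$ is polynomial and its $j$-th column has degree at most $s_j-e$. The $r-\tilde q$ rows of $Y$ are linearly independent over $\mathbb R$. Hence

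$$
r-q\le r-\tilde q\le\sum_j(s_j+1-e)_+\le\sum_js_j=r-q.
$$

Since $r>q$, it follows that $\tilde q=q$ and $e=1$. The rows of $Y$ and those of $PN$ are then bases of the same space, so $Y=RPN$ with $R$ invertible.

By Assumption 4(a), $Y\Psi N^*$ is non-zero at $z=1$. So (A3) implies that $\mu_1-z\mu_2$ has a double zero at $1$. In particular $\mu(1)=1$. Since $\mu(-1)^2=1$ and a Möbius map is injective, $\mu(-1)=-1$. Thus $\mu_1-z\mu_2$, which has degree at most two, has three zeros. Therefore $\mu=z$, and normalizing $\mu_2=1$ gives (A4).

Suppose instead that (b2) holds. Then $\Psi(1)$ is invertible, and (A3) gives $\mathcal Q-z\mathcal P=O(|1-z|^2)$. Both $\mathcal P$ and $\mathcal Q$ have degree at most one, so

$$
\mathcal P=A_0+A_1(1-z),\qquad \mathcal Q=A_0z+A_1(1-z). \tag{A5}
$$

Now $(\tilde P-\tilde Q)V=A_0(P-Q)$ has full row rank $2q-\tilde q$, while $A_0$ has $q$ columns. Hence $\tilde q=q$ and $A_0$ is invertible. With $A=A_0^{-1}A_1$, the first block of (9) becomes

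$$
\sum_{z^m=w}|1-z|^2(A\Psi+\Psi A')=0,\qquad |w|=1.
$$

Since $m^{-1}\sum_{z^m=w}|1-z|^2\Psi=|1-w|^2\sum_k\Upsilon_kw^k$, we get

$$
A\Upsilon_k+\Upsilon_kA'=0\quad\text{for all }k. \tag{A6}
$$

Choose coordinates in which $\Upsilon_0=I$ and $\Upsilon_1+\Upsilon_1'$ is diagonal. Then $A$ is antisymmetric and commutes with a diagonal matrix with distinct entries. So $A=0$, which gives (A4).

In either case $\tilde Q-z\tilde P=R(Q-zP)V^{-1}$. The polynomial solutions of $(Q-zP)x(z)=0$ of degree at most $k$ form a space of dimension $\sum_j(k+1-s_j)_+$. These dimensions determine $s$, so $\tilde s=s$. Finally, $(Q-zP)VN=R(Q-zP)N=0$, so $V\in\mathcal A$.

*Part 2.* Let $V_0\in\mathcal A$ be invertible, with $R$ as in (A4). We claim that the derivative of $\mathcal E(s,\cdot)$ at $V_0$ has kernel $\mathcal A$. Let $\dot V$ be in the kernel, and put

$$
E(z)=z^{-1}R^{-1}(Q-zP)\dot VN(z),\qquad Y=PN.
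$$

The last two blocks of (9) are linear in $V$, and give $E\Psi N^*=O(|1-z|^2)$. The derivative of the first block, evaluated at $NXN^*$ in place of $\Gamma_k$, is $-R(EXY^*+YXE^*)R'$.

Under (b1) this vanishes for all $X$, so $E_{aj}Y_{bl}^*+Y_{aj}E_{bl}^*=0$. Choose an entry $Y_{bl}=1$. Then $E=\mu Y$, with $\mu=E_{bl}=-\mu^*$. Since $E$ has no powers below $z^{-1}$, we have $\mu=c(z-z^{-1})$. Assumption 4(a) forces a double zero at $1$, so $c=0$.

Under (b2), $Y=I$, and the polynomial $zE$ of degree at most two has a double zero at $1$. Thus $E=A(1-z)(1-z^{-1})$ for a constant $A$. The first block then gives (A6), so $A=0$.

In both cases $E=0$, which proves the claim.

If the inequality failed, there would be a sequence $V_i\to V_0$ in the compact set with $\Vert\mathcal E(s,V_i)\Vert/t_i\to0$, where $t_i=\operatorname{dist}(V_i,\mathcal A)>0$. By part 1, $V_0\in\mathcal A$. Write $V_i=A_i+t_i\dot V_i$, with $A_i$ a nearest point of $\mathcal A$. Along a subsequence $\dot V_i\to\dot V\notin\mathcal A$. Since $\mathcal E$ is polynomial and vanishes on $\mathcal A$, $\mathcal E(s,V_i)/t_i$ converges to its derivative at $V_0$ in the direction $\dot V$. This is non-zero, a contradiction. $\Box$

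### A.3 Proof of Proposition 1

We first pass from the panel to the factors, as in Chamberlain and Rothschild (1983). Consider the mean-square limits of $\sum_{i\le n}w_{ni}(\Delta y_{it}-b_i)$ with $\sum_iw_{ni}^2\to0$. By Assumption 3 they lie in the span of $G_t$. The weights $(\Lambda'\Lambda)^{-1}\Lambda'$ show that they fill it. The projection of $\Delta y_{it}-b_i$ on this space is $\lambda_i'G_t$. Hence the autocovariances of the panel determine $\Lambda\Gamma_k\Lambda'$ for all $n$ and $k$.

Mark an equivalent model by tildes. Since $\Gamma_0$ and $\tilde\Gamma_0$ are positive definite, $\tilde r=r$, and there is an invertible $V$ with

$$
\tilde\Lambda=\Lambda V^{-1},\qquad\tilde\Gamma_k=V\Gamma_kV'.
$$

*Part 1.* The equivalent model satisfies its own versions of (6) and (8), so $\mathcal E(\tilde s,V)=0$. If $\tilde q\le q$, Lemma 2 gives $\tilde s=s$ and $VN=NU$ with $U$ unimodular. Thus $\tilde\Lambda N=\Lambda NU^{-1}$.

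*Part 2.* Put $B^\#=U^{-1}\tilde B$, which satisfies Assumption 1. The IRFs of the equivalent model are generated by $\Lambda NB^\#/(1-z)$, and $B^\#$ gives the same $\Gamma_k$ as $B$.

In (3), $b-a$ takes $s_j+s_l+1\ge m$ consecutive values. So all the $\gamma(v)$ agree, and $B^\#B^{\#*}=BB^*$.

The matrix $B^{-1}B^\#$ is meromorphic near the closed disc and analytic inside it. It is unitary on the circle, so it has no poles there. The same holds for its inverse, which equals $(B^{-1}B^\#)^*$. Hence it has neither negative nor positive Fourier coefficients, and is a constant orthogonal matrix.

*Part 3.* Let $v_0=\underline s+1$. Since $m\ge2\underline s+2$, neither $v_0$ nor $-v_0$ is congruent modulo $m$ to an integer in $[-\underline s,\underline s]$. Apply Lemma A2 to the matrix $\Xi$ whose only non-zero entry is $\Xi_{qq}=z^{v_0}+z^{-v_0}$.

The perturbation changes only $\gamma_{qq}(v)$ for $v\equiv\pm v_0$, and these do not appear in (3). With the same loadings and idiosyncratic components, all the $B_\epsilon$ therefore give equivalent models. By strict concavity, $|\det B_\epsilon(0)|$ takes a continuum of values. Since $\Lambda N(0)$ has full column rank for large $n$, the corresponding impact responses are not rotations of one another.

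*Part 4.* Let $z_1,\dots,z_m$ be the $m$-th roots of $w$, $|w|=1$. For all but finitely many $w$, every $\Psi(z_a)$ is positive definite. By (4), $\Sigma(w)$ then has the rank of $(N(z_1)\cdots N(z_m))$. This matrix splits into Vandermonde blocks, so its rank is $\sum_j\min(m,s_j+1)$.

If $m\le\underline s+1$, the vectors $G_{t'}$, $t'\le t$, contain every $g_\ell$ with $\ell\le mt$. The matrix $\alpha B$ is analytic near the closed disc and invertible inside it, hence outer. So $u_\ell$ is fundamental for $g_\ell$, and the assertion follows.

Conversely, a shock in the span of the panel lies in the span of $(G_t)_{t\in\mathbb Z}$, being orthogonal to the idiosyncratic terms. If all shocks did, the $mq$-dimensional white noise $(u_{mt}',\dots,u_{mt-m+1}')'$ would be a filtered version of $G_t$. This requires $\operatorname{rk}\Sigma\ge mq$ almost everywhere, that is, $m\le\underline s+1$. $\Box$

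### A.4 Proof of Proposition 2

*Covariances.* Put $\eta_h(\rho)=(1-e^{-h\rho})/h$, $\eta_0(\rho)=\rho$ and $\Theta_{ab}=\beta_a'\beta_b$. Define

$$
\Omega=\sum_{a,b\le\tau}\Theta_{ab}c_ac_b',\qquad R_a=\sum_b\frac{\Theta_{ab}\,c_ac_b'}{\eta_h(\rho_a+\rho_b)},
$$

where for $a\le\tau$ the second sum runs over $b>\tau$ only. For $x\ge0$ on the grid, let

$$
K(x)=-\frac x2\Omega+\sum_aR_ae^{-\rho_ax},\qquad K(-x)=K(x)'.
$$

Note that $K(0)$ is symmetric.

Covariances of increments of $F$ are computed from $K$ as if it were the autocovariance function of $F$. To see this, replace the zero roots by $\epsilon>0$ and sum the geometric series, or integrate if $h=0$. The terms with $a,b\le\tau$ contribute $\Omega e^{-\epsilon|x|}/\eta_h(2\epsilon)$. Up to a constant, which cancels in increments, this tends to $-|x|\Omega/2$. The increments themselves converge in mean square as $\epsilon\to0$.

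By the convolution theorem, the Fourier transform on the grid of $2K(x)-K(x+1)-K(x-1)$ is

$$
|1-e^{-\mathrm i\theta}|^2\,\mathcal C(\theta)\,\Theta\,\mathcal C(-\theta)', \tag{A7}
$$

where $\mathcal C(\theta)$ has columns $c_a/\eta_h(\rho_a+\mathrm i\theta)$. This calculation involves no complex conjugation, so it is valid for arbitrary complex $c_a$ and complex symmetric $\Theta$. For an actual model, (A7) has rank at most the number of shocks.

*Matching the quarterly moments.* For stocks put $\bar K=K$ on $\mathbb Z$. For flows put $\bar K(k)=\mathsf EK(k+X_1-X_2)$, with $X_1,X_2$ independent and uniform on the grid points of $[0,1)$. Then $\Gamma_k=2\bar K(k)-\bar K(k+1)-\bar K(k-1)$, and for $k\ge1$,

$$
\bar K(k)=-\frac k2\Omega+\sum_{a\le\tau}R_a+\sum_{a>\tau}\psi_aR_ae^{-\rho_ak}.
$$

Here $\psi_a=1$ for stocks, and $\psi_a=\eta_1(\rho_a)\eta_1(-\rho_a)/[\eta_h(\rho_a)\eta_h(-\rho_a)]$ for flows.

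If a second model has the same $\Gamma_k$, the two functions $\bar K$ differ by $A_0+kA_1$, with $A_0$ symmetric and $A_1$ antisymmetric. The sequences $1$, $k$ and the distinct exponentials are linearly independent. Since $\Omega$ is symmetric, $A_1=0$. We conclude that

$$
\tilde\Omega=\Omega,\qquad\tilde\rho_a\in\rho_a+2\pi\mathrm i\mathbb Z,\qquad\tilde\psi_a\tilde R_a=\psi_aR_a\quad(a>\tau),
$$

and that the second model has no other non-zero exponential terms. If $R_a=0$ we set $\tilde\rho_a=\rho_a$. Since $A_0$, $K(0)$ and $\tilde K(0)$ are symmetric,

$$
\sum_{a>\tau}(\psi_a/\tilde\psi_a-1)(R_a-R_a')=0. \tag{A8}
$$

*Exceptional roots.* Define

$$
\kappa_h(\rho)=\frac{\eta_h(2\rho)}{\eta_h(\rho)^2}=h\coth\frac{h\rho}2\ \ \text{for stocks},\qquad\kappa_h(\rho)=\eta_h(\rho)\eta_h(-\rho)\ \ \text{for flows},
$$

with limits $2/\rho$ and $-\rho^2$ at $h=0$. On $\operatorname{Re}\rho>0$, the value $\kappa_h(\rho)$ determines $e^{-\rho x}$ on the grid.

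If $\tilde h\ne h$, the meromorphic functions $\kappa_h(\rho)$ and $\kappa_{\tilde h}(\rho+2\pi\mathrm ik)$ are different, because their poles (stocks) or zeros (flows) are differently spaced. So they agree only on a countable set. Fix the $\rho_a$, $a>\tau$, outside the union of these sets over $\tilde h$ and $k$.

There are countably many candidates $(\tilde h,\tilde\rho)$. If $\kappa_{\tilde h}(\tilde\rho_a)=\kappa_h(\rho_a)$ for all $a>\tau$, then $\tilde h=h$ and $\tilde K-\tilde K(0)=K-K(0)$ on the grid. This is the assertion.

Otherwise, fix a candidate and an index $a>\tau$ for which equality fails. We show that the candidate imposes a non-trivial polynomial equation on the vectors $c$ and $\beta$. The real parameter space is a real form of the complex one, so a complex example is enough to prove non-triviality. A countable union of the resulting null sets is null, which will finish the proof.

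*Flows.* Here $\psi_a\ne\tilde\psi_a$. Take $c_1,c_a$ linearly independent, all other $c_b=0$, and $\beta_1'\beta_a=1$. Then $R_a$ is not symmetric and the other terms of (A8) vanish. So (A8) fails.

*Stocks.* Put $\tilde\rho_b=0$ for $b\le\tau$. Let

$$
w_{bb'}=\frac{\eta_{\tilde h}(\tilde\rho_b+\tilde\rho_{b'})}{\eta_h(\rho_b+\rho_{b'})},
$$

with $w_{bb'}=1$ if $b,b'\le\tau$. The formulas defining $K$, applied to $\tilde h$, $\tilde\rho$, the original $c_b$ and the matrix $(\Theta_{bb'}w_{bb'})$, return the original $\Omega$ and $R_b$. They therefore give $\tilde K$ up to a constant. Hence (A7), with these inputs, must have rank at most $q$. Its minors are polynomials in $c$ and $\beta$.

Choose $q+1$ modes that include $1$ and $a$. Give them linearly independent $c_b$, and set the other $c_b$ to zero. Let $\beta_1=\beta_a$ be the first unit vector of $\mathbb R^q$, and give the remaining $q-1$ chosen modes the other unit vectors. The corresponding submatrix of $(\Theta_{bb'}w_{bb'})$ has determinant

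$$
(w_{aa}-w_{1a}^2)\prod_{b\ne1,a}w_{bb},
$$

where the product is over the chosen modes. Every $w_{bb}$ is non-zero, and $w_{aa}/w_{1a}^2=\kappa_{\tilde h}(\tilde\rho_a)/\kappa_h(\rho_a)\ne1$. So (A7) has rank $q+1$ at $\theta=1$. $\Box$

### A.5 Proof of Proposition 3

Write $\zeta=\zeta_{nT}$, and write $\widetilde O(\zeta)$ for $O_p(\zeta|\log\zeta|^C)$.

*Step 1.* Let $\Gamma_k^\xi$ be the autocovariances of the idiosyncratic differences. By the Cauchy–Schwarz inequality and Assumption 3, $\Vert\Gamma_k^\xi\Vert\le\Vert\Gamma_0^\xi\Vert\le C$. Bounding the spectral norm by the Frobenius norm, Assumption 5(a) gives

$$
\mathsf E\Vert\widehat\Gamma_k^y-\Lambda\Gamma_k\Lambda'\Vert/n\le C\zeta,\qquad|k|\le\bar k.
$$

Put $H=n^{-1/2}\widehat W'\Lambda$. The $r$ non-zero eigenvalues of $\Lambda\Gamma_0\Lambda'/n$ are bounded away from zero. By the Davis–Kahan theorem, $\widehat W=n^{-1/2}\Lambda X+O_p(\zeta)$ with $X=O_p(1)$. Thus $H'H-n^{-1}\Lambda'\Lambda=o_p(1)$, and $\Vert H\Vert,\Vert H^{-1}\Vert\le M$ with probability tending to one.

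Let $\widehat\Sigma$ be the generating function of the $\widehat\Gamma_k$. The $\Gamma_k$ decay geometrically, so truncation at $\bar k$ costs $o(\zeta)$. For each fixed $j$,

$$
\Vert\widehat\Sigma-H\Sigma H'\Vert_{(j)}=O_p(\bar k^{j+1}\zeta)=\widetilde O(\zeta). \tag{A9}
$$

With $e_i$ the $i$-th unit vector, the eigenvector equation gives

$$
\widehat\lambda_i'\widehat\Gamma_0=n^{-1/2}e_i'\widehat\Gamma_0^y\widehat W=\lambda_i'\Gamma_0H'+n^{-1/2}e_i'\Gamma_0^\xi\widehat W+O_p(T^{-1/2}).
$$

The middle term is $O_p(n^{-1}+\zeta n^{-1/2})$, by the expansion of $\widehat W$ and the bounds on the loadings and the row sums. Since $\widehat\Gamma_0=H\Gamma_0H'+O_p(\zeta)$,

$$
\widehat\lambda_i'=\lambda_i'H^{-1}+O_p(\zeta). \tag{A10}
$$

*Step 2.* By (A9), and uniformly in $J$, $\widehat{\mathcal E}(\tilde s,J)$ is within $\widetilde O(\zeta)$ of $\mathcal E(\tilde s,JH)$ with its last two blocks multiplied on the right by $H'$. The matrices $JH$ lie in a fixed compact set of invertible matrices.

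For $\tilde s=s$ and $J=H^{-1}$, the criterion is $\widetilde O(\zeta)$. For any other $\tilde s$ with at most $q$ entries, it stays bounded away from zero, by Lemma 2(1) and compactness. This proves part 1.

By Lemma 2(2), $\widehat JH=V_0+\widetilde O(\zeta)$ for some $V_0\in\mathcal A$. With probability tending to one, $V_0$ and its inverse have norm at most $2M^2$. Write $V_0N=NU$ and $B^\#=UB$. Then $V_0\Gamma_kV_0'$ are the autocovariances generated by $B^\#$, and $B^\#$ satisfies Assumption 5(c).

*Step 3.* By (A9) and (3), $\Vert\widehat\Psi-\alpha\alpha^*B^\#B^{\#*}\Vert_{(j)}=\widetilde O(\zeta)$.

For $|z_0|=1$, the quotient $(z^v-z_0^v)/(z-z_0)$ has $|v|$ coefficients of modulus one, at powers no larger than $|v|$ in absolute value. Hence

$$
\Big\Vert\frac{a(z)-a(z_0)}{z-z_0}\Big\Vert_{(j)}\le\Vert a\Vert_{(j+1)}.
$$

Iterating over the $e$ roots of $b$ shows that $a\mapsto a/\!/b$ is bounded from $\Vert\cdot\Vert_{(j+e)}$ to $\Vert\cdot\Vert_{(j)}$. This map is linear, and it is exact on multiples of $b$. Therefore

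$$
\Vert\widehat S-B^\#B^{\#*}\Vert_{(j)}=\widetilde O(\zeta).
$$

*Step 4.* The matrix $B^\#(1)B^\#(1)'$ has rank $\tau$, and its non-zero eigenvalues are bounded away from zero. So $\widehat\tau=\tau$ with probability tending to one. By the Davis–Kahan theorem, there is an orthogonal $O=\widehat O+\widetilde O(\zeta)$ whose last $q-\tau$ columns span the left kernel of $B^\#(1)$.

By Assumption 5(c), $B_\circ=D^{-1}O'B^\#$ is analytic and invertible near the closed disc. The admissible pairs $(V_0,O)$ form a compact set, so $\Vert B_\circ\Vert_{(0)}$ and $\Vert B_\circ^{-1}\Vert_{(0)}$ are bounded.

By the division bound, the matrix factored in Step 4 equals $B_\circ(I+Z)B_\circ^*$, with $Z=Z^*$ and $\Vert Z\Vert_{(0)}=\widetilde O(\zeta)$. It is therefore positive definite on the circle with probability tending to one. Lemma A1 with $\varrho=1$, together with the uniqueness of invertible factors as in Section A.3, gives

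$$
\Vert\widehat B_\circ-B_\circ R\Vert_{(0)}=\widetilde O(\zeta)
$$

for an orthogonal $R$. Combining this with (A10), we have in the norm $\Vert\cdot\Vert_{(0)}$

$$
\widehat\lambda_i'\widehat J^{-1}N\widehat OD\widehat B_\circ=\lambda_i'V_0^{-1}NUBR+\widetilde O(\zeta)=\lambda_i'NBR+\widetilde O(\zeta).
$$

The IRFs are the partial sums of the coefficients of these series, so the bound holds uniformly in $k$. We have used (A9) only for $j\le4m$, so the power of the logarithm depends only on $m$. $\Box$
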